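\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Int}{Int}
\newcommand{\Eout}{\overline{\mathcal{E}}_P}
\newcommand{\Ein}{\underline{\mathcal{E}}_P}
\newcommand{\lmax}{\lambda_{\max}(P)}
\newcommand{\lmin}{\lambda_{\min}(P)}

\title{A Short Proof of the Total Mismatch Time Theorem for\\
Quantized Sampled-Data Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Wakaiki and Yamamoto on switched
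linear systems whose controller receives only samples of the mode and of
the quantized state. As in their work, the modes share a quadratic Lyapunov
function between two ellipsoids, the quantizer vanishes near the origin,
sampling is fast enough, and a sampling interval contains at most one switch.
The theorem says that if the {\em total mismatch time} between the plant mode
and the controller mode obeys two linear bounds, then trajectories starting
inside the outer ellipsoid stay there and are eventually confined to a dilate
of the inner one. Our proof consists of one application of Gronwall's
inequality and one integration from the last visit to the inner ellipsoid.
It admits all the original constants and gives an explicit entry time.
The dwell-time form of the theorem follows by a short count.
\end{abstract}

\section{Introduction}
This note concerns a switched linear plant under sampled and quantized state
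feedback. The controller learns the active mode only at sampling times, so
after a switch it applies the wrong gain until the next sample arrives.
Wakaiki and Yamamoto \cite{WY14} proved that the state is ultimately bounded
if the total duration of these mismatches is suitably small. We ask:
{\em How much of the trajectory must be tracked to prove this?}
It turns out that, to bound the state at a given time, we need only look back
to the last sample and to the last visit to a small ellipsoid.

For a single mode, quadratic stability of sampled-data systems with a
memoryless quantizer was studied in \cite{IBT04}. For switched plants, a
dynamic encoding scheme was given in \cite{Lib14}. The memoryless switched
case is the subject of \cite[Theorem~3.9]{WY14} and of the journal version
\cite[Theorem~3.8]{WY16}. These papers contain the two proofs of the theorem
that we know. They follow the same plan, through seven and eight auxiliary
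results, respectively. The model, the notation, and the statement below are
taken from them.

Any proof has two things to do. First, it must bound the growth of the
Lyapunov function during a mismatch, although the input then depends on an
old state. In \cite{WY14,WY16} this is done by separate estimates of the
sample and of the sampling error, using transition matrices, their inverses,
a power series, and an induction on the switches. We apply Gronwall's
inequality once, backward from the present time. Second, the proof must cope
with a trajectory that leaves the inner ellipsoid again and again. In
\cite{WY14,WY16} it is shown that the trajectory arrives, that it can leave
only during a mismatch, and that it returns, and the excursions are then
joined together. We need none of these facts, because we integrate only from
the last visit. No hypothesis is added and no constant is made worse.

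The tools are not new. Bounding the sampling error by a multiple of the
present state is the device of Tabuada \cite{Tab07}, who used a Riccati
comparison for it. Weighing stable time against unstable time in a Lyapunov
estimate goes back at least to \cite{ZHYM01} and also underlies \cite{WY14}.
Restarting such an estimate where a threshold is crossed is standard in the
input-to-state stability of switched systems; see, e.g., \cite{VCL07,ML12}.
Our contribution is the resulting shorter proof.

Section~2 describes the system and the assumptions. Section~3 proves the
growth bound and then the theorem. Section~4 derives the dwell-time
condition, and Section~5 contains closing remarks.

\medskip
\noindent{\bf Notation}\\
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it
induces, and $\Int(\Omega)$ for the interior of a set $\Omega$. The extreme
eigenvalues of a symmetric matrix $P$ are $\lmin$ and $\lmax$. The sampling
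period is $T_s>0$, and $[t]^-=T_s\lfloor t/T_s\rfloor$ is the latest sampling
time not exceeding $t$.

\section{Switched Systems under Sampling and Quantization}
\subsection{Plant and switching signal}
The plant is
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u,\qquad
x(t)\in\mathbb{R}^{d},\quad u(t)\in\mathbb{R}^{m}.
\end{equation}
Here $\sigma:[0,\infty)\to\mathcal P$ is piecewise constant and continuous from
the right, and $\mathcal P$ is a finite set of at least two modes.
A {\em switch} is a discontinuity of $\sigma$.

\begin{assumption}\label{ass:switch}
No interval $(kT_s,(k+1)T_s)$, $k=0,1,\dots$, contains more than one switch.
\end{assumption}

We call an instant $\tau$ {\em matched} if $\sigma(\tau)=\sigma([\tau]^-)$,
and {\em mismatched} otherwise. By Assumption~\ref{ass:switch}, the mismatched
instants form the disjoint {\em mismatch intervals} $[t_j,[t_j]^-+T_s)$, where
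$t_j$ runs over the switches that are not sampling times. In particular, if
$\tau$ is matched, then $\sigma$ is constant from $[\tau]^-$ to $\tau$.

\subsection{Quantized feedback}
Let $\{\mathcal Q_j\}$ be a partition of $\mathbb{R}^d$ such that each bounded
set meets only finitely many cells. The quantizer $Q$ takes a constant value
$q_j\in\mathbb{R}^d$ on $\mathcal Q_j$.

\begin{assumption}\label{ass:quant}
We have $q_j=0$ whenever the origin lies in the closure of $\mathcal Q_j$.
\end{assumption}

Given gains $K_p\in\mathbb{R}^{m\times d}$, the control input is
\begin{equation}\label{eq:input}
u(t)=K_{\sigma([t]^-)}\,q_x(t),\qquad q_x(t)=Q(x([t]^-)).
\end{equation}
Trajectories of \eqref{eq:plant}--\eqref{eq:input} exist for all $t\ge0$ and
are continuous and piecewise $C^1$. For a positive-definite $P$, put
$V(x)=x^\top Px$ and
\[
\Eout(R)=\{x: V(x)\le R^2\lmax\},\qquad
\Ein(r)=\{x: V(x)\le r^2\lmin\}.
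\]
When the plant is in mode $p$ and the gain is $K_q$, the derivative of
$V(x(t))$ is $\dot V_{p,q}(x(t),q_x(t))$, where
\[
\dot V_{p,q}(x,z)=2x^\top P(A_px+B_pK_qz).
\]

\begin{assumption}\label{ass:lyap}
The numbers $C>0$, $R>r>0$ and the positive-definite matrix $P$ have the
following property. For each $p\in\mathcal P$, each trajectory of the
single-mode system $\dot x=A_px+B_pK_pq_x$ with $x(0)\in\Eout(R)$, and each
$t\ge0$,
\[
x(t)\in\Ein(r)\qquad\text{or}\qquad
\dot V_{p,p}(x(t),q_x(t))\le -C\|x(t)\|^2 .
\]
\end{assumption}

These are the assumptions of \cite{WY14}, except that we omit the requirement
that $A_p+B_pK_p$ be Hurwitz, which the proof does not use.

\section{Stability under Mode Mismatch}
\subsection{Growth of $V$ during a mismatch}
The ellipsoid $\Eout(R)$ meets finitely many cells. By
Assumption~\ref{ass:quant}, each of them either has $q_j=0$ or lies at a
positive distance from the origin. Hence there are $\alpha_0>0$ and
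$\gamma_0(p,q)\ge0$ such that, for all $\xi\in\Eout(R)$ and $p,q\in\mathcal P$,
\begin{equation}\label{eq:sector}
\|B_pK_qQ(\xi)\|\le\alpha_0\|\xi\|,\qquad
\|PB_pK_q(Q(\xi)-\xi)\|\le\gamma_0(p,q)\|\xi\|.
\end{equation}
Fix $\Lambda>0$ with $\|A_p\|\le\Lambda$ for all $p$. As in \cite{WY14},
sampling is required to be so fast that
\begin{equation}\label{eq:eta}
\eta:=\alpha_0\,\frac{e^{\Lambda T_s}-1}{\Lambda}<1 .
\end{equation}
We then set
\[
\theta=\frac{e^{\Lambda T_s}-1+\eta}{1-\eta},\qquad
D_0=2\max_{p\ne q}\Big(\|P(A_p+B_pK_q)\|+\theta\|PB_pK_q\|
+(1+\theta)\gamma_0(p,q)\Big).
\]

\begin{lemma}\label{lem:growth}
Suppose that \eqref{eq:sector} and \eqref{eq:eta} hold, and let $D\ge D_0$.
If a trajectory of \eqref{eq:plant}--\eqref{eq:input} has
$x([t]^-)\in\Eout(R)$, then
\begin{equation}\label{eq:growth}
\dot V_{p,q}(x(t),q_x(t))\le D\|x(t)\|^2\qquad(p\ne q).
\end{equation}
\end{lemma}

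\begin{proof}
Fix $t$, and write $x=x(t)$ and $\xi=x([t]^-)$. For $0\le\tau\le t-[t]^-$, let
$y(\tau)=x(t-\tau)-x$. Then $y(0)=0$, and by \eqref{eq:plant} and
\eqref{eq:sector},
\[
\|\dot y\|\le\Lambda\|y\|+c,\qquad c:=\Lambda\|x\|+\alpha_0\|\xi\|,
\]
except at finitely many points. Gronwall's inequality gives
$\|y(\tau)\|\le c\,(e^{\Lambda\tau}-1)/\Lambda$. At $\tau=t-[t]^-<T_s$ this
yields
\[
\|\xi-x\|\le(e^{\Lambda T_s}-1)\|x\|+\eta\|\xi\|
\le(e^{\Lambda T_s}-1+\eta)\|x\|+\eta\|\xi-x\|.
\]
Thus $\|\xi-x\|\le\theta\|x\|$, and so $\|\xi\|\le(1+\theta)\|x\|$. Now
\eqref{eq:growth} follows from \eqref{eq:sector} and the identity
\[
\tfrac12\dot V_{p,q}(x,Q(\xi))
=x^\top P(A_p+B_pK_q)x+x^\top PB_pK_q(\xi-x)+x^\top PB_pK_q(Q(\xi)-\xi).
\qedhere
\]
\end{proof}

\begin{remark}\label{rem:constant}
The growth constant in \cite[(3.18)]{WY14} and \cite[(28)]{WY16} is
\[
D_{\rm WY}=2\max_{p\ne q}\Big(\|P(A_p+B_pK_q)\|+\alpha_1\beta_1\|PB_pK_q\|
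+\alpha_1\gamma_0(p,q)\Big),
\]
where $\alpha_1=e^{\Lambda T_s}/(1-\eta)$ and $\beta_1=e^{\Lambda T_s}-1+\eta$.
Its definition presupposes \eqref{eq:eta}. Since $\alpha_1=1+\theta$ and
$\alpha_1\beta_1=e^{\Lambda T_s}\theta>\theta$, we have $D_0\le D_{\rm WY}$.
We can even arrange that $D_0<D_{\rm WY}$. Indeed, a pair with $B_pK_q\ne0$
contributes strictly less to $D_0$ than to $D_{\rm WY}$. For a pair with
$B_pK_q=0$ we may take $\gamma_0(p,q)=0$, whereas those papers take it
positive.
\end{remark}

\subsection{Ultimate bound from the total mismatch time}
\begin{definition}[\cite{WY14}]
For $t>s\ge0$, the {\em total mismatch time} $\mu(t,s)$ is the length of the
set of mismatched instants in $[s,t)$.
\end{definition}

The case $D=D_{\rm WY}$ of the next theorem contains \cite[Theorem~3.9]{WY14}
and \cite[Theorem~3.8]{WY16}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:switch}--\ref{ass:lyap} and \eqref{eq:eta}
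hold. Take $D\ge D_0$, and put $C_P=C/\lmax$ and $D_P=D/\lmin$. Let $L\ge0$ and
$a>1$ satisfy
\begin{gather}
\omega:=C_P-(C_P+D_P)L>0,\label{eq:L}\\
a^2r^2\lmin<R^2\lmax,\label{eq:a}
\end{gather}
and put $b(a)=2\log a/(C_P+D_P)$. Assume that
\begin{alignat}{2}
\mu(t,0)&\le Lt &&\text{for all $t>0$},\label{eq:mu0}\\
\mu(t,T_0)&\le b(a)+L(t-T_0)\qquad
&&\text{for all mismatched $T_0$ and all $t>T_0$}.\label{eq:mu1}
\end{alignat}
Then each trajectory of \eqref{eq:plant}--\eqref{eq:input} with
$x(0)\in\Int(\Eout(R))$ satisfies, at each $t\ge0$,
\begin{equation}\label{eq:alt}
V(x(t))\le e^{-\omega t}V(x(0))\qquad\text{or}\qquad V(x(t))<a^2r^2\lmin .
\end{equation}
Consequently $x(t)\in\Int(\Eout(R))$ for all $t\ge0$, and
\[
x(t)\in\Int(\Ein(ar))\qquad\text{for all}\quad
t\ge T_r:=\frac1\omega\log\frac{R^2\lmax}{a^2r^2\lmin}.
\]
\end{theorem}

\begin{proof}
Write $v(t)=V(x(t))$ and $\rho=r^2\lmin$. Since $v(0)<R^2\lmax$ and
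\eqref{eq:a} holds, either alternative in \eqref{eq:alt} gives
$v(t)<R^2\lmax$, and gives $v(t)<a^2\rho$ if $t\ge T_r$. So only
\eqref{eq:alt} has to be proved. It is true at $t=0$. By induction on the
sampling intervals, we may therefore fix $t>0$ and assume that
$x(kT_s)\in\Eout(R)$ for all $kT_s<t$. We may also assume $v(t)>\rho$, because
$a>1$.

Let $s$ be the last instant in $[0,t]$ with $v(s)\le\rho$, or $s=0$ if there is
none. Then $s<t$ and $v>\rho$ on $(s,t]$. By continuity $v(s)\ge\rho$, with
equality if $s>0$. Let $\tau\in(s,t)$ be neither a switch nor a sampling time.
If $\tau$ is matched, then from $[\tau]^-$ to $\tau$ the state follows a
single-mode trajectory starting in $\Eout(R)$, so Assumption~\ref{ass:lyap}
gives $\dot v(\tau)\le-C_Pv(\tau)$. If $\tau$ is mismatched,
Lemma~\ref{lem:growth} gives $\dot v(\tau)\le D_Pv(\tau)$. Integrating
$\dot v/v$, we get
\begin{equation}\label{eq:int}
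\log\frac{v(t)}{v(s)}\le(C_P+D_P)\,\mu(t,s)-C_P(t-s).
\end{equation}

If $s=0$, the right side is at most $-\omega t$ by \eqref{eq:mu0}, which is the
first alternative in \eqref{eq:alt}. If $s>0$, we use
$\mu(t,s)\le b(a)+L(t-s)$. This is trivial when $[s,t)$ has no mismatched
instant. Otherwise it follows from \eqref{eq:mu1} at the first such instant
$T_0$, since $\mu(t,s)=\mu(t,T_0)$. Now \eqref{eq:int} gives
\[
\log\frac{v(t)}{\rho}\le2\log a-\omega(t-s)<2\log a,
\]
which is the second alternative.
\end{proof}

\begin{remark}
{\bf (a)} The time $T_r$ is the same for all initial states and all switching
signals allowed by the theorem.

\noindent
{\bf (b)} The conditions \eqref{eq:eta} and $D\ge D_0$ enter the proof only
through \eqref{eq:growth}. Hence the theorem holds for every $D\ge0$ for which
the conclusion of Lemma~\ref{lem:growth} is valid, however that $D$ was found.
In particular, it can be combined with numerical refinements such as those
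suggested in \cite[Remark~3.6]{WY16}.
\end{remark}

\section{From Dwell Time to Mismatch Time}
Following \cite{WY14}, we say that $\sigma$ has {\em dwell time} $T_d$ if its
switches are at least $T_d$ apart and none lies in $[0,T_d)$. For $T_d\ge T_s$
this implies Assumption~\ref{ass:switch}. The bounds on $\mu$ for such signals
are obtained in \cite[Appendix~A.1]{WY14} by a case analysis. It is quicker to
count the matched time.

\begin{proposition}\label{prop:count}
Let $n\ge1$ be real, and let $\sigma$ have dwell time $nT_s$. Then, for
$t>s\ge0$,
\[
\mu(t,s)\le\Big(1-\frac1n\Big)T_s+\frac{t-s}{n},\qquad \mu(t,0)<\frac tn .
\]
\end{proposition}

\begin{proof}
Write $\mu=\mu(t,s)$, and let $[s,t)$ meet exactly $N$ mismatch intervals. We
may assume $N\ge1$. These intervals are shorter than $T_s$, so $\mu\le NT_s$.
Their left ends are at least $nT_s$ apart, so each of the $N-1$ gaps between
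them has length at least $(n-1)T_s$. The gaps are matched and lie in $[s,t)$.
Hence
\[
t-s-\mu\ge(N-1)(n-1)T_s\ge(n-1)(\mu-T_s),
\]
which is the first bound. If $s=0$, the matched interval $[0,nT_s)$ can be
counted too. Then $t-\mu>N(n-1)T_s\ge(n-1)\mu$, which is the second bound.
\end{proof}

\begin{theorem}\label{thm:dwell}
Suppose that Assumptions~\ref{ass:quant} and \ref{ass:lyap} and \eqref{eq:eta}
hold. Take $D\ge D_0$, and define $C_P$ and $D_P$ as in
Theorem~\ref{thm:main}. Let
\[
T_d>\Big(1+\frac{D_P}{C_P}\Big)T_s,\qquad a>e^{D_PT_s/2},
\]
and let $a$ satisfy \eqref{eq:a}. Then there is $T_r\ge0$ such that, for every
$\sigma$ with dwell time $T_d$, each trajectory of
\eqref{eq:plant}--\eqref{eq:input} with $x(0)\in\Int(\Eout(R))$ lies in
$\Int(\Eout(R))$ for $t\ge0$ and in $\Int(\Ein(ar))$ for $t\ge T_r$.
\end{theorem}

\begin{proof}
For $n_0=1+D_P/C_P$ we have $(1-1/n_0)T_s=D_PT_s/(C_P+D_P)<b(a)$. So we can
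choose $n\in(n_0,T_d/T_s]$ with $(1-1/n)T_s\le b(a)$. Then $L=1/n$ satisfies
\eqref{eq:L}. A signal with dwell time $T_d$ also has dwell time $nT_s$, so
Proposition~\ref{prop:count} gives \eqref{eq:mu0} and \eqref{eq:mu1}. Apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
{\bf (a)} Theorem~4.2 of \cite{WY14} takes $T_d=nT_s$ with an integer
$n\ge1+D_P/C_P$, and $a=e^{T_s(C_P+D_P)/2}$, where $D_P$ is computed from
$D_{\rm WY}$. It follows from Theorem~\ref{thm:dwell} with $D=D_0<D_{\rm WY}$;
see Remark~\ref{rem:constant}. This includes the case $n=1+D_P/C_P$, in which
$L=1/n$ violates \eqref{eq:L} for $D=D_{\rm WY}$.

\noindent
{\bf (b)} The term $(1-1/n)T_s$ in Proposition~\ref{prop:count} replaces the
term $T_s$ of \cite[Proposition~4.1]{WY14} and cannot be lowered. To see this,
take a single switch at $s=kT_s+\varepsilon$, with an integer $k\ge n$ and
$0<\varepsilon<T_s$, and take $t=(k+1)T_s$. Then
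$\mu(t,s)-(t-s)/n=(1-1/n)(T_s-\varepsilon)$. The same term appears in the lower
bound of \cite[Proposition~4.3]{WY14}.
\end{remark}

\section{Concluding Remarks}
Under its original hypotheses, the total mismatch time theorem follows from two
estimates, both taken backward from the present time. One reaches back to the
last sample and bounds the growth of $V$ during a mismatch. The other reaches
back to the last visit to $\Ein(r)$, or to time zero, and gives invariance,
attraction, and an entry time together. The conditions remain only sufficient.
They still rest on one common Lyapunov function and on a worst-case growth
rate, and we have not tried to remove the conservatism that these cause.

\end{document}
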